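# The Minimax Rate for the Threshold in High-Dimensional Threshold Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In fixed dimension, a regression threshold can be estimated as accurately as if the slopes were known. We determine when this oracle property survives in high dimension, allowing the covariates to depend on the threshold variable. Suppose that $s$ of $p$ baseline coefficients are nonzero and that the threshold effect is sparser. Once $s\log p$ exceeds $\sqrt n$, there can be a range of effect sizes in which the threshold is consistently estimable but the minimax error is $(s\log p)^2/n$ times the oracle error. At the upper end of this range the minimax rate drops abruptly to the oracle rate. We locate both ends of the range, including logarithmic factors, for every degree of smoothness of the dependence. A debiased estimator attains the rates, gives confidence intervals valid for all effect sizes, and has Hansen's limit distribution inside the oracle region.

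JEL classification: C12, C13, C24.

## 1 Introduction

Inference on a regression threshold rests on an oracle property. Chan (1993) and Hansen (2000) show that, with a fixed number of regressors, estimating the slopes has no first-order effect on the threshold estimator. They allow the regressors to depend on the threshold variable, as they do in most applications.

Consider i.i.d. observations from

$$Y_i=X_i'\beta_0+X_i'\delta_0\mathbf 1\{Q_i<\tau_0\}+U_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $X_i\in\mathbb R^p$ and $p\ge n$. The vector $\beta_0$ has at most $s$ nonzero entries, and $\delta_0$ has at most $k\le s$. A leading case has many relevant controls and a few switching coefficients. Call $S=n\|\delta_0\|_2^2$ the signal. With known slopes, $\tau_0$ can be estimated at rate $1/S+1/n$.

Lee et al. (2016) and Callot et al. (2017) study Lasso estimation of (1.1). Yan (2023), the starting point of this paper, debiases the slopes and considers Hansen's limit for the threshold under high-level conditions. In the simulations of that paper, dependence between $Q$ and $X$ has almost no effect. Its successor, Li and Yan (2024, Remark 2), leaves inference on $\tau_0$ open. Lee et al. (2018) prove an oracle property for a well-identified threshold in quantile regression, under conditions that require $s=o(n^{1/4})$.

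Much of the related change-point literature assumes that the covariate distribution is the same at every location. Kaul et al. (2019) assume that $Q$ is independent of $X$. Rinaldo et al. (2021) give localization bounds with a single sparsity index. Xu et al. (2024) obtain the oracle limit for stationary covariates when the signal is at least quadratic in the sparsity. Gao and Wang (2022), Cho et al. (2024) and Cho and Li (2025) show that, with a common covariate distribution, a sparse change can be found even if $\beta_0$ is not sparse.

We show that dependence between $X$ and $Q$ changes the answer. Let $q\mapsto E[XX'\mid Q=q]$ have Hölder smoothness $\gamma\ge0$, where $\gamma=0$ imposes no smoothness. Put

$$L=\log p,\qquad N=sL,\qquad B=N^2/n,\qquad \ell=1+\log(1+B),\qquad \Psi(x)=N^{\frac1{2\gamma+1}}x^{\frac{2\gamma}{2\gamma+1}},$$

and define two critical signal levels,

$$S_{\rm c}=\min\{kL+B,\ \Psi(kL)\},\qquad S_{\rm o}=\Psi(\ell).\tag{1.2}$$

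Theorems 1 and 2 give the following minimax rates for $|\hat\tau-\tau_0|$, when $s$ is at most a power of $p$ below $1/2$.

| Signal | Minimax rate |
|---|---|
| $S\le cS_{\rm c}$ | $1$ |
| $CS_{\rm c}\le S\le cS_{\rm o}$ | $(1+B)/S$ |
| $S\ge C\max\{S_{\rm c},S_{\rm o}\}$ | $1/S+1/n$ |

To our knowledge, the middle regime and its boundaries are new. They have three consequences.

First, the oracle property can fail for every estimator although $\tau_0$ is consistently estimable. This happens even if $\delta_0$ is known and the errors are Gaussian with known variance. No finite degree of smoothness rules it out.

Second, the rate is discontinuous in the effect size. Take $k=1$, $\gamma=0$, $p=n^2$ and $s\log p\asymp n^{2/3}$. The minimax rate is $n^{-1/3}$ when $\|\delta_0\|_2=cn^{-1/6}$, and it is $n^{-2/3}$ when $\|\delta_0\|_2=Cn^{-1/6}$.

Third, oracle inference is possible at signals far below $s\log p$. If $s\log p=o(\sqrt n)$, Hansen's limit holds as soon as $S/(k\log p)\to\infty$. The threshold effect may then be much smaller than the estimation error of $\beta_0$.

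We use several ideas from other problems. Hiding a bias of order $s\log p/n$ in weak coefficients and weak correlations is due to Ren et al. (2015) and Cai and Guo (2017); see also Xie and Huang (2026). We let the hidden correlation vary with $Q$, so that it conceals an entire function of $Q$. The $k\log p$ barrier is the usual one for sparse detection (Verzelen, 2012). Our upper bound combines balancing weights (Javanmard and Montanari, 2014; Athey et al., 2018) with one-sided polynomial fits from nonparametric jump estimation (Loader, 1996; Spokoiny, 1998).

Section 2 states the model and Section 3 the lower bounds. Section 4 constructs the estimator, and Section 5 treats inference. The Appendix contains the proofs.

## 2 The Model

### Notation

A vector is $j$-sparse if it has at most $j$ nonzero entries. Let $\|z\|_{(j)}$ be the maximum of $v'z$ over $j$-sparse unit vectors $v$. Let $\mathcal N_j$ be a union of $1/4$-nets of the unit spheres of all $j$-dimensional coordinate subspaces, with $|\mathcal N_j|\le(9p)^j$. Then $\|z\|_{(j)}\le2\max_{v\in\mathcal N_j}|v'z|$, and the same factor applies to bilinear forms. We write $\mathbb E_F$ for the average over a subsample $F$, and

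$$\rho=\|\delta_0\|_2,\qquad \varepsilon=\sqrt{N/n},\qquad \Sigma(q)=E[XX'\mid Q=q].$$

For $\gamma<\infty$, let $r=\max\{1,\lceil\gamma\rceil\}$ and

$$[f]_\gamma=\sup_{q\ne q'}\frac{|f^{(r-1)}(q)-f^{(r-1)}(q')|}{|q-q'|^{\gamma-r+1}}.$$

For $1\le x\le N$, the bandwidth $w(x)=(x/N)^{1/(2\gamma+1)}$ satisfies

$$\Psi(x)w(x)=x,\qquad \varepsilon\,w(x)^\gamma=\sqrt{\Psi(x)/n},\qquad x\le\Psi(x)\le N.\tag{2.1}$$

By $\gamma=\infty$ we mean that $\Sigma(q)$ is constant, as under independence. In that case we set $r=1$, $w(x)=1$ and $\Psi(x)=x$.

Fix $0<t_0<t_1<1$, $K\ge2$, $0<\kappa\le1/2$, $H>0$ and $\gamma$. The constants $c,C$ may depend on these and may change from line to line.

### 2.1 Assumptions

**Assumption 1.** *The dimensions satisfy $1\le k\le s$, $p\ge n$ and $s\log p/n\to0$.*

In particular, $\ell\le L$ for large $n$, so that $S_{\rm o}\le\Psi(kL)$.

**Assumption 2.** *The observations are i.i.d. from (1.1), and:*

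*(i) $\beta_0$ is $s$-sparse, $\delta_0$ is $k$-sparse, $Q$ is uniform on $(0,1)$, and $\tau_0\in\mathbb T=[t_0,t_1]$.*

*(ii) $E[U\mid X,Q]=0$ and $E[e^{U^2/K^2}\mid X,Q]\le2$.*

*(iii) $E[e^{(v'X)^2/K^2}\mid Q]\le2$ for all unit vectors $v$, and $\Sigma(q)\succeq\kappa I$ for all $q$.*

*(iv) $[u'\Sigma(\cdot)v]_\gamma\le H$ for all unit vectors $u,v$.*

Let $\mathcal P$ be this class, and let $\mathcal P(\rho)$ be the subclass with $\|\delta_0\|_2=\rho$.

The uniform law of $Q$ is the normalization used by Yan (2023). Part (iii) implies $\Sigma(q)\preceq K^2I$, so part (iv) is void when $\gamma=0$ and $H\ge2K^2$. The lower eigenvalue bound makes the regression jump at $\tau_0$ and excludes kink designs. We assume no sparsity of inverse covariance matrices and no bounds on the coefficients.

## 3 Lower Bounds

**Theorem 1.** *Let Assumption 1 hold, with $s\le p^{1/2-\nu}$ for a fixed $\nu\in(0,1/2)$. There is $c>0$, depending also on $\nu$, such that for all large $n$ and all $\rho>0$,*

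$$\inf_{\hat\tau}\sup_{P\in\mathcal P(\rho)}P\{|\hat\tau-\tau_0|\ge cR\}\ge1/3$$

*in each of the following cases:*

*(i) $R=1$, if $S\le cS_{\rm c}$;*

*(ii) $R=(1+B)/S$, if $1+B\le S\le cS_{\rm o}$;*

*(iii) $R=\min\{1,\,1/S+1/n\}$, for every $S$.*

*Part (ii) holds in a submodel where $\delta_0=\rho e_1$ is known, $X$ is Gaussian given $Q$, and $U$ is Gaussian with a known variance and independent of $(X,Q)$.*

Part (iii) is the classical bound. The mechanism behind the other parts is as follows. Let $\beta_0$ have $s$ entries that are too small to detect. Let the corresponding covariates be weakly correlated with the switching covariate, with a correlation that varies with $Q$. This adds a function $f(Q)$ to the apparent coefficient of the switching covariate.

The data cannot trace $f$ to the controls if its $L^2$ norm is a small multiple of $\varepsilon^2$. Assumption 2(iv) permits $f$ if its Hölder norm is a small multiple of $\varepsilon$. A plateau of height $\rho$ and length $h$ moves the apparent threshold by $h$, and the $L^2$ constraint allows $h\asymp\varepsilon^4/\rho^2=B/S$. The Hölder constraint forces the plateau to have rounded edges. These edges become detectable when $S$ reaches the order of $S_{\rm o}$, which causes the drop in the rate.

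## 4 The Debiased Threshold Estimator

### 4.1 The criterion

Take $n$ divisible by ten. Split the first half of the sample into equal folds $F_1,\dots,F_5$, and call the second half $F_6$.

Observations with $Q\ge t_1$ follow a linear model with coefficient $\beta_0$. Those with $Q<t_0$ follow one with coefficient $\beta_0+\delta_0$. Put $(\tilde X,\tilde Y)=(X,Y)\mathbf 1\{Q\ge t_1\}$ and

$$\hat\beta=\arg\min_\beta\ \mathbb E_{F_1}(\tilde Y-\tilde X'\beta)^2+\lambda\|\beta\|_1,\qquad\lambda=C_\lambda\sqrt{L/n}.$$

Define $\hat\beta^-$ in the same way from $\{Q<t_0\}$, and write $\Delta=\beta_0-\hat\beta$. Here and below, $C_\lambda,C_\omega,C_z$ are sufficiently large constants.

Given an estimate $\hat\delta$, plug-in least squares maximizes $\mathbb E_F[\hat W\mathbf 1\{Q<t\}]$, where

$$\hat W=(X'\hat\delta)(Y-X'\hat\beta)-\tfrac12(X'\hat\delta)^2.$$

The conditional mean of $\hat W$ given $Q=q$ contains the bias

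$$g(q)=\hat\delta'\Sigma(q)\Delta .$$

This bias can be of order $\rho\varepsilon$, whereas the jump at $\tau_0$ is of order $\rho^2$. We therefore estimate $g$ and subtract it.

A *pilot* consists of $\hat\beta$, $\hat\delta$, a function $\hat g$ and a grid $G=J\cap h\mathbb Z$. Here $J\subset[0,1]$ is an interval and the mesh $h$ is an integer power of two. The associated estimator on a fold $F$ maximizes

$$M(t)=\mathbb E_F[\hat W\mathbf 1\{Q<t\}]-\int_{\min G}^t\hat g(q)\,dq,\qquad t\in G.\tag{4.1}$$

The pilot is *$\eta$-accurate* if $G$ has a point within $h$ of $\tau_0$ and

$$\|\Delta\|_2\le\eta,\qquad\|\hat\delta-\delta_0\|_2\le\eta\rho,\qquad\Big|\int_t^{t'}(\hat g-g)\Big|\le\eta\rho^2|t-t'|\quad\text{for }t,t'\in G.$$

**Lemma 1.** *Let Assumption 2 hold. There are constants $\eta_0,C_0>0$ with the following property. If a pilot is $\eta_0$-accurate and independent of $F$, then, conditionally on the pilot, every maximizer $\hat\tau$ of (4.1) satisfies*

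$$P\{|\hat\tau-\tau_0|>x\}\le\frac{C_0}{x}\Big(\frac1S+\frac1n\Big)\qquad\text{for all }x\ge C_0h.$$

### 4.2 Two estimates of the bias

**Balancing.** For $\xi\in\mathbb R^p$ and a fold $F$, choose weights $(\omega_i)_{i\in F}$ to minimize $\|\mathbb E_F[\omega\tilde X]-\xi\|_{(s)}$ subject to $\mathbb E_F\,\omega^2\le C_\omega$. Break ties without using the responses. Then

$$\mathcal B_F(\xi)=\mathbb E_F[\omega(\tilde Y-\tilde X'\hat\beta)]$$

estimates $\xi'\Delta$. Define $\mathcal B_F^-$ in the same way from $\{Q<t_0\}$ and $\hat\beta^-$.

**Extrapolation.** For a width $b$, let $I_j=[jb,(j+1)b)$ and

$$\hat m_j=b^{-1}\mathbb E_F[X(Y-X'\hat\beta)\mathbf 1\{Q\in I_j\}],\qquad\hat\Sigma_j=b^{-1}\mathbb E_F[XX'\mathbf 1\{Q\in I_j\}].$$

Let $\pi_j$ be the $\mathbb R^p$-valued polynomial of degree less than $r$ whose averages on $I_{j+1},\dots,I_{j+r}$ are $\hat m_{j+1},\dots,\hat m_{j+r}$. Put

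$$T_{j,l}=\hat m_{j-l}-b^{-1}\int_{I_{j-l}}\pi_j,\qquad l=1,2.$$

We use widths $b=c_bw(x)$ with $c_b=\min\{t_0,1-t_1\}/(r+4)$, and only indices $j$ for which $I_j$ meets $\mathbb T$. All the cells involved then lie in $[0,1]$.

The *scan pilot at $j$* has $\hat g=\hat\delta'\pi_j$, interval $J_j=I_{j-2}\cup\dots\cup I_{j+1}$, and mesh $h\in(1/(2n),1/n]$.

The rest of the construction depends on which term attains the minimum in $S_{\rm c}$, which is known in advance. It uses one further large constant $A$. In both cases we compute $\hat\delta$ from $F_2$ and put $\hat S=n\|\hat\delta\|_2^2$. If $\hat S<A^2S_{\rm c}$, the procedure *stops* and reports the confidence interval $\mathbb T$.

### 4.3 Case I: $\Psi(kL)\le kL+B$

Extrapolate on $F_2$ with $b=c_bw(kL)$. Let $\hat\jmath$ be the largest $j$ with

$$\|T_{j,1}\|_{(2k)}>z:=C_z\sqrt{S_{\rm c}/n}.$$

If there is none, set $\hat\delta=0$. Otherwise let $\hat\delta$ minimize $\|T_{\hat\jmath,2}-\hat\Sigma_{\hat\jmath-2}\,d\|_{(2k)}$ over $k$-sparse $d$. The final pilot is the scan pilot at $\hat\jmath$.

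### 4.4 Case II: $kL+B<\Psi(kL)$

**Step 1.** Let $\hat\delta$ minimize, over $k$-sparse $d$,

$$\max_{v\in\mathcal N_{2k}}\big|v'(d-\hat\beta^-+\hat\beta)-\mathcal B^-_{F_2}(v)+\mathcal B_{F_2}(v)\big|.$$

If the procedure does not stop, put $\hat v=\hat\delta/\|\hat\delta\|_2$.

**Step 2.** Let $h$ be the smallest power of two that is at least $\max\{1/n,\ A(B+\sqrt B)/\hat S\}$. On $F_3$, form $\hat\Sigma_j$ for the cells of width $h$. Set $\hat g=\|\hat\delta\|_2\,\mathcal B_{F_3}(\hat\Sigma_j\hat v)$ on the $j$th cell. With $J=[0,1]$, this is the *balanced pilot*.

**Step 3.** Run this step only if $\hat S\ge A^2S_{\rm o}\max\{1,B^{-1/2}\}$. Maximize (4.1) on $F_4$ with the balanced pilot to obtain $\tilde\tau$. Put

$$\mathbb T'=\{t\in\mathbb T:|t-\tilde\tau|\le(1+B)/S_{\rm o}\}.$$

Extrapolate on $F_5$ with $b=c_bw(\ell)$. Among the cells that meet $\mathbb T'$, let $\hat\jmath$ be the largest index with $\hat v'T_{j,1}>\kappa\|\hat\delta\|_2/4$. The final pilot is the scan pilot at $\hat\jmath$. If the step is not run, or there is no such index, the final pilot is the balanced one.

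In both cases, $\hat\tau$ maximizes (4.1) on $F_6$ with the final pilot.

**Lemma 2.** *Let Assumptions 1 and 2 hold, and let $A$ and then $n$ be large. Put $\eta_1=\varepsilon+\sqrt{S_{\rm c}/S}$. The constants $C$ below do not depend on $A$.*

*(a) With probability at least $1-C/p$, $\|\hat\delta-\delta_0\|_2\le C\sqrt{S_{\rm c}/n}$. On this event, either the procedure stops or $S/4\le\hat S\le4S$.*

*(b) With probability at least $1-C/p$, unless the procedure stops, the pilot of Case I is $C\eta_1$-accurate, and the balanced pilot of Case II is $C(\eta_1+A^{-1/2}\min\{1,B^{1/4}\})$-accurate.*

*(c) The probability that Step 3 is run and does not return a $C(\eta_1+(S_{\rm o}/S)^{1/4})$-accurate scan pilot is at most*

$$C\big(p^{-1}+\varepsilon^2+\min\{S_{\rm o}/S,\ A^{-2},\ A^{-2}\sqrt B\}\big).$$

*Outside the same exceptional events, the interval of the scan pilot contains $[\tau_0-b,\tau_0+b]$.*

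## 5 Inference

If the procedure stops, let $\hat{\mathcal C}=\mathbb T$ and $\hat\tau=t_0$. Otherwise, with $h$ the mesh of the final pilot, let

$$\hat{\mathcal C}=\big[\hat\tau-A(h+1/\hat S),\ \hat\tau+A(h+1/\hat S)\big].$$

**Theorem 2.** *Let Assumption 1 hold and fix $\alpha\in(0,1/2)$. There are constants $A$ and $C$, depending also on $\alpha$, such that the following holds for all large $n$ and all $P\in\mathcal P$. With probability at least $1-\alpha$, the interval $\hat{\mathcal C}$ contains $\tau_0$ and its length satisfies*

$$|\hat{\mathcal C}|\le C\Big(\frac{1+B}S+\frac1n\Big)\ \text{ if }S\ge CS_{\rm c},\qquad|\hat{\mathcal C}|\le C\Big(\frac1S+\frac1n\Big)\ \text{ if }S\ge C\max\{S_{\rm c},S_{\rm o}\}.$$

Coverage holds for every effect size, including $\delta_0=0$, and the procedure does not use $\rho$. In the middle row of the table, $S_{\rm c}<S_{\rm o}\le\Psi(kL)$. Hence $S_{\rm c}=kL+B$ and $1+B\le S\le n$ there. Theorems 1 and 2 therefore prove all three rows.

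The procedure does use $s,k,\gamma$ and the constants in Assumption 2. One might hope to check from the data that the dependence is harmless and then report a shorter interval. The next result shows that this can be impossible, even when $Q$ is in fact independent of $X$ and no control is relevant.

**Theorem 3.** *Assume the conditions of Theorem 1, with $\gamma<\infty$ and $B\ge1$. Under $P^\circ$, let $\beta_0=0$ and $\delta_0=\rho e_1$, and let $X\sim N(0,I)$, $U\sim N(0,1)$ and $Q$ be independent. There is $c>0$ such that the following holds for large $n$. If $1+B\le S\le cN^{1/(2\gamma+1)}$, then every confidence set with coverage at least $1/2$ on $\mathcal P(\rho)$ has expected Lebesgue measure at least $c(1+B)/S$ under $P^\circ$.*

For the limit distribution we use the whole sample. Repeat the construction with the two halves exchanged. Let $\bar M$ be the average of the two criteria, and let $\bar\tau$ maximize it over the intersection of the two grids. Set $\bar\tau=t_0$ if either run stops or the intersection is empty.

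**Theorem 4.** *Let Assumption 1 hold, and consider a sequence in $\mathcal P$ with $\rho\to0$ and*

$$S/S_{\rm c}\to\infty,\qquad\min\{B,\ S_{\rm o}/S\}\to0.\tag{5.1}$$

*Suppose that, whenever $q_n-\tau_0\to0$,*

$$\rho^{-2}\delta_0'\Sigma(q_n)\delta_0\to D_0,\qquad\rho^{-2}E[(X'\delta_0)^2U^2\mid Q=q_n]\to V_0>0.$$

*Let $\mathbb W$ be a two-sided standard Brownian motion, and let $t^\circ$ be the common grid point nearest to $\tau_0$. Then*

$$S(\bar\tau-\tau_0)\xrightarrow{d}\frac{V_0}{D_0^2}\arg\max_u\Big\{\mathbb W(u)-\frac{|u|}2\Big\},\qquad2n\{\bar M(\bar\tau)-\bar M(t^\circ)\}\xrightarrow{d}\frac{V_0}{D_0}\max_u\{2\mathbb W(u)-|u|\}.$$

These are the limits in Hansen (2000), and they are the same as with known slopes.

Under the conditions of Theorem 1, (5.1) is sharp apart from boundary cases. If $S/S_{\rm c}\to0$, no estimator is uniformly consistent. If $S/S_{\rm c}\to\infty$ and $\min\{B,S_{\rm o}/S\}\to\infty$, no estimator makes $S(\hat\tau-\tau_0)$ uniformly tight.

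For example, let $k$ be fixed, $p=n^2$, $s\asymp n^a$ with $0<a<1$, and $\rho=n^{-\varphi}$ with $0<\varphi<1/2$. The oracle limit is attained if

$$a<\frac12\qquad\text{or}\qquad1-2\varphi>\frac a{2\gamma+1}.$$

If both inequalities are strictly reversed, every estimator is slower than the oracle by a power of $n$.

## 6 Conclusion

When the covariates depend on the threshold variable, coefficients that never switch can determine how well the threshold is located. We have found the minimax rate, the signal level at which the oracle rate returns, and confidence intervals of optimal order.

The results have limits. The transitions are located up to constant factors, the lower bounds assume $s\le p^{1/2-\nu}$, and the upper bounds assume sub-Gaussian tails. The procedure solves convex programs and searches over sets of $2k$ coordinates, so it runs in polynomial time only for fixed $k$. Its constants have not been calibrated for finite samples.

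## 7 Appendix

### 7.1 Proofs for Section 3

**A Gaussian family.** Put $\theta=\sqrt\nu\,\varepsilon/4$ and $p_1=\lfloor p/2\rfloor$. Let $v$ be a $k$-sparse unit vector supported on the first $p_1$ coordinates. Let $u$ be an $s$-sparse unit vector supported on the next $p_1$. Both have nonnegative entries.

Take independent $Q$, $Z\sim N(0,I_p)$ and $\zeta\sim N(0,1)$. For $\tau\in\mathbb T$ and a function $f$, put $\phi=f/\theta$ and

$$X=Z+\phi(Q)(v'Z)u,\qquad Y=\theta u'X+\rho\,v'X\,\mathbf 1\{Q<\tau\}+\sigma(Q)\zeta.\tag{7.1}$$

This is model (1.1) with $\beta_0=\theta u$, $\delta_0=\rho v$ and

$$\Sigma(q)=I+\phi(q)(uv'+vu')+\phi(q)^2uu'.$$

We compare it with the law $P^*$ of a sample from $X=Z$, $Y=\mu(Q)e_1'X+\zeta$. Put

$$d(q)=f(q)+\rho\mathbf 1\{q<\tau\}-\mu(q).$$

There are two settings:

- **(A)** $\mu=0$ and $\sigma^2=1-\theta^2-d^2$.
- **(B)** $v=e_1$ and $\sigma^2=1-\theta^2$.

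**Lemma 3.** *Let $P$ and $\tilde P$ be laws of samples of size $n$ from (7.1), in the same setting and with the same $\mu$. Suppose that both satisfy $\max\{|\phi|,|d|,\theta\}\le1/10$, $\int f^2\le\theta^4$ and $n\int d^2\le a$. Then*

$$E^*\Big[\frac{dP}{dP^*}\frac{d\tilde P}{dP^*}\Big]\le\exp\{8a\,v'\tilde v+\nu N\,u'\tilde u\}.$$

*The left side equals one if $u'\tilde u=0$ and $d\tilde d\equiv0$.*

*Proof.* Replace $Y$ by $Y^\circ=Y-\mu(Q)e_1'X$. Given $Q=q$, the vector $(X,Y^\circ)$ is standard normal under $P^*$. Under $P$ we have $Y^\circ=\theta u'Z+d(q)v'Z+\sigma(q)\zeta$. The vector is therefore centered Gaussian with covariance $I+O\mathbf CO'$. Here the columns of $O$ are $v$, $u$ and the coordinate vector of $Y^\circ$, and

$$\mathbf C=\begin{pmatrix}0&\phi&d\\ \phi&\phi^2&\theta+\phi d\\ d&\theta+\phi d&c_{33}\end{pmatrix}.$$

The last entry is $c_{33}=0$ in (A) and $c_{33}=d^2$ in (B). In both settings $\|\mathbf C\|_F\le1/2$.

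For symmetric $\Omega,\tilde\Omega$ of norm less than one, a Gaussian integral shows that the likelihood ratios of $N(0,I+\Omega)$ and $N(0,I+\tilde\Omega)$ have inner product $\det(I-\Omega\tilde\Omega)^{-1/2}$ under $N(0,I)$. We have $O'\tilde O=\Gamma:=\mathrm{diag}(v'\tilde v,\,u'\tilde u,\,1)$. With $\Lambda=\Gamma^{1/2}\mathbf C\Gamma^{1/2}$, the inner product at $q$ is

$$\det(I_3-\Lambda\tilde\Lambda)^{-1/2}=\exp\Big\{\sum_{j\ge1}\frac{\mathrm{tr}(\Lambda\tilde\Lambda)^j}{2j}\Big\}\le\exp\Big\{\frac{\|\Lambda\|_F^2+\|\tilde\Lambda\|_F^2}2\Big\}.$$

The inequality uses $|\mathrm{tr}(\Lambda\tilde\Lambda)^j|\le4^{1-j}\|\Lambda\|_F\|\tilde\Lambda\|_F$. Since $v'\tilde v=1$ in (B), both settings give

$$\|\Lambda\|_F^2\le3d^2\,v'\tilde v+4(\phi^2+\theta^2)\,u'\tilde u.$$

Integrate over $q$, using $e^y\le1+2y$ on $[0,1]$, and raise to the power $n$. The bound follows from $\int\phi^2\le\theta^2$ and $16n\theta^2=\nu N$. If $u'\tilde u=0$ and $d\tilde d\equiv0$, then $\Lambda$ or $\tilde\Lambda$ vanishes at each $q$. ∎

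**The prior.** Draw $u$ with a uniformly random support of size $s$ and entries $s^{-1/2}$. For independent copies, $s\,u'\tilde u$ is hypergeometric. Its moment generating function is at most that of a binomial$(s,s/p_1)$ variable (Hoeffding, 1963, Theorem 4). Hence

$$Ee^{\nu Nu'\tilde u}\le\exp(s^2p^\nu/p_1)\le\exp(3p^{-\nu}),\qquad P\{u'\tilde u>0\}\le3p^{-2\nu}.\tag{7.2}$$

In setting (A), draw $v$ independently in the same way, with $k$ in place of $s$. Then (7.2) holds for $v$ with $kL$ in place of $N$.

**Membership in $\mathcal P(\rho)$.** Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\chi_t(q)=\chi((t-q)/w)$. The function $\mathbf 1\{q<t\}-\chi_t(q)$ takes values in $[0,1]$ and vanishes outside $(t-w,t)$.

Let $\gamma<\infty$, $w=w(x)$ and $S\le c\Psi(x)$. Let $f$ be $-\rho\chi_\tau$ or $\rho(\chi_{\tau'}-\chi_\tau)$. Then $|f|\le\rho$, and (2.1) gives

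$$\rho w^{-\gamma}/\theta\le4\sqrt{c/\nu}.$$

For $j\le r$, the $j$th derivatives of $f/\rho$ and $(f/\rho)^2$ are $O(w^{-j})$. Their seminorms $[\cdot]_\gamma$ are therefore $O(w^{-\gamma})$. For small $c$ it follows that $|\phi|\le1/10$ and $2[\phi]_\gamma+[\phi^2]_\gamma\le H$. The eigenvalues of $\Sigma(q)$ lie in $[0.81,1.21]$, so Assumption 2 holds. In every construction below, $|d|\le\rho\le\theta\to0$.

*Proof of Theorem 1.* Suppose that two mixtures over $\mathcal P(\rho)$ are within $1/10$ in total variation, and that their sets of thresholds are at least $2x$ apart. Then every estimator errs by at least $x$ with probability at least $9/20$ under one of them. In particular, it suffices that each mixture has $\chi^2$ divergence at most $1/100$ from a common $P^*$.

(iii) Take $\beta_0=0$, $\delta_0=\rho e_1$, and standard normal $X$ and $U$, independent of each other and of $Q$. Compare $\tau=t_0$ with $\tau=t_0+h$. The total variation distance is at most $nh$ by coupling, and at most $\sqrt{Sh}/2$ by Pinsker's inequality. Take $h$ to be a small multiple of $\min\{1,\max(1/n,1/S)\}$.

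(i) Use setting (A) with $\tau=t_0$ and with $\tau=t_1$. If $S\le2ckL$, take $f=0$, so that $n\int d^2\le2ckL$. This covers $\gamma=\infty$.

Otherwise $S\le2cB$ and $S\le c\Psi(kL)$. Take $w=w(kL)$ and $f=-\rho\chi_\tau$. For small $c$,

$$\int f^2\le\rho^2\le2c\varepsilon^4\le\theta^4,\qquad n\int d^2\le Sw\le ckL.$$

In either case, if $16c\le\nu$, Lemma 3 and (7.2) bound the $\chi^2$ divergence by $\exp(6p^{-\nu})-1\to0$.

(ii) The range is empty if $\gamma=\infty$ and $c<1$. If $B$ is below any fixed constant $B_0\ge1$, the construction in (iii) proves the claim. So let $\gamma<\infty$ and $B\ge B_0$. Put

$$c_1=\min\Big\{\frac{t_1-t_0}2,\ \frac{\nu^2}{1024}\Big\},\qquad h=\frac{c_1(1+B)}S,\qquad w=w(\ell),\qquad m=\Big\lfloor\frac h{3w}\Big\rfloor.$$

Since $Sw\le c\ell$, taking $c\le c_1/3$ gives $m\ge\lfloor(1+B)/\ell\rfloor\ge1$.

Use setting (B) with $\mu=\rho\chi_{t_0}$. For $1\le j\le3m$, let $\tau_j=t_0+jw$ and $f_j=\rho(\chi_{t_0}-\chi_{\tau_j})$. Then

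$$\int f_j^2\le\rho^2(h+w)\le2\rho^2h\le4c_1\varepsilon^4\le\theta^4.\tag{7.3}$$

The functions $d_j=\rho(\mathbf 1\{q<\tau_j\}-\chi_{\tau_j})$ are nonzero on disjoint intervals, and $n\int d_j^2\le c\ell$.

The first mixture draws $j$ uniformly from $\{1,\dots,m\}$. The second draws it from $\{2m+1,\dots,3m\}$. Both draw $u$ independently from the prior. Their thresholds are at least $(m+1)w>h/3$ apart.

By Lemma 3, the inner product of two likelihood ratios is one unless $j=\tilde\jmath$ or $u'\tilde u>0$. If $16c\le\nu$, each mixture therefore has $\chi^2$ divergence at most

$$e^{\nu\ell/2}E\big[(\mathbf 1\{j=\tilde\jmath\}+\mathbf 1\{u'\tilde u>0\})e^{\nu Nu'\tilde u}\big]\le e^{\nu\ell/2}\Big(\frac2m+Cp^{-\nu}\Big).$$

Now $e^\ell=e(1+B)\le p$. The first term is at most $C\ell(1+B)^{-3/4}$, which is below $1/200$ when $B_0$ is large. The second is at most $Cp^{-\nu/2}\to0$. ∎

### 7.2 Proofs for Section 4

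When treating a fold, we condition on all earlier folds. "With high probability" means with probability at least $1-C/p$. We use three elementary facts.

First, let $V$ be a bounded linear combination of products of two factors, each equal to $U$ or to $v'X$ for a unit vector $v$. For an interval $I$ of length $h$, Assumption 2 gives $E|V\mathbf 1\{Q\in I\}|^j\le j!\,C^jh$. By Bernstein's inequality, with probability at least $1-2e^{-x}$,

$$h^{-1}\big|(\mathbb E_F-E)[V\mathbf 1\{Q\in I\}]\big|\le C\Big(\sqrt{\frac x{nh}}+\frac x{nh}\Big).\tag{7.4}$$

Second, let $V$ be any variable with $E[V^2\mid Q]\le\sigma^2$, and put

$$Z_V(x)=\sup_t\frac{|(\mathbb E_F-E)[V(\mathbf 1\{Q<t\}-\mathbf 1\{Q<\tau_0\})]|}{x+|t-\tau_0|}.$$

Then

$$E\,Z_V(x)^2\le C\sigma^2/(nx).\tag{7.5}$$

To see this, symmetrize, order the observations on each side of $\tau_0$, and apply Doob's inequality conditionally on the data. The supremum of the numerator over $|t-\tau_0|\le2^jx$ has second moment at most $C\sigma^22^jx/n$. Summing over dyadic shells gives (7.5).

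Third, sort the coordinates of a vector $a$ by magnitude and cut them into blocks of size $s$. This writes $a$ as a sum of $s$-sparse vectors whose norms add up to at most

$$\|a\|_*:=\|a\|_2+\|a\|_1/\sqrt s.$$

In particular, $|\xi'a|\le\|\xi\|_{(s)}\|a\|_*$.

*Proof of Lemma 1.* Let $W$ be $\hat W$ with the true slopes. Then

$$E[W\mid Q=q]=\delta_0'\Sigma(q)\delta_0\,\big(\mathbf 1\{q<\tau_0\}-\tfrac12\big)$$

and

$$\hat W-W=X'(\hat\delta-\delta_0)\big\{Y-X'\beta_0-\tfrac12X'(\hat\delta+\delta_0)\big\}+(X'\hat\delta)(X'\Delta).$$

For an $\eta$-accurate pilot with $\eta\le1$, this gives

$$\big|E[\hat W-W\mid Q=q]-g(q)\big|\le C\eta\rho^2,\qquad E[(\hat W-W)^2\mid Q]\le C\eta^2\rho^2(1+\rho^2).\tag{7.6}$$

The conditional second moments of $W$ and $\hat W$ are at most $C\rho^2(1+\rho^2)$.

Take $t^\circ\in G$ within $h$ of $\tau_0$. Let $t\in G$ satisfy $|t-\tau_0|>x\ge C_0h$. For small $\eta_0$ and large $C_0$,

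$$\begin{aligned}M(t)-M(t^\circ)&\le-\tfrac\kappa2\rho^2|t-\tau_0|+K^2\rho^2h+C\eta_0\rho^2|t-t^\circ|+4Z_{\hat W}(x)|t-\tau_0|\\&\le\big\{-\tfrac\kappa4\rho^2+4Z_{\hat W}(x)\big\}|t-\tau_0|.\end{aligned}$$

Thus $|\hat\tau-\tau_0|>x$ forces $Z_{\hat W}(x)\ge\kappa\rho^2/16$. By (7.5), this has probability at most $C(1+\rho^2)/(n\rho^2x)$. ∎

**Lemma 4.** *With high probability, $\|\Delta\|_*\le C\varepsilon$ and $\|\beta_0+\delta_0-\hat\beta^-\|_*\le C\varepsilon$.*

*Proof.* The argument is that of Bickel et al. (2009). By (7.4), $\|\mathbb E_{F_1}\tilde XU\|_\infty\le\lambda/4$ with high probability. With $J_0$ the support of $\beta_0$, the definition of $\hat\beta$ gives

$$\mathbb E_{F_1}(\tilde X'\Delta)^2\le\tfrac32\lambda\|\Delta_{J_0}\|_1-\tfrac12\lambda\|\Delta_{J_0^c}\|_1.$$

Hence $\|\Delta\|_*\le5\|\Delta\|_2$.

Put $\tilde\Sigma=E\tilde X\tilde X'\succeq\kappa(1-t_1)I$. Apply (7.4) to all pairs in $\mathcal N_s$, and then use the block decomposition. With high probability,

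$$|\mathbb E_{F_1}(\tilde X'a)^2-a'\tilde\Sigma a|\le C\varepsilon\|a\|_*^2\qquad\text{for all }a.\tag{7.7}$$

Since $\varepsilon\to0$, we obtain $\|\Delta\|_2^2\le C\lambda\sqrt s\|\Delta\|_2$. The same proof applies to the $2s$-sparse vector $\beta_0+\delta_0$. ∎

From now on we work on the event of Lemma 4.

**Lemma 5.** *Fix a fold $F\ne F_1$ and at most $(9p)^{2k}$ vectors $\xi$ with $\|\xi\|_2\le K^2$. For each, let $\hat\xi$ be a function of $(X_i,Q_i)_{i\in F}$. With high probability, for all these $\xi$,*

$$|\mathcal B_F(\hat\xi)-\xi'\Delta|\le C\sqrt{\frac{kL+B}n}+C\varepsilon\min\{1,\|\hat\xi-\xi\|_{(s)}\}.$$

*The same holds for $\mathcal B_F^-$, with $\beta_0+\delta_0-\hat\beta^-$ in place of $\Delta$.*

*Proof.* Let $\omega_i^*=\tilde X_i'\tilde\Sigma^{-1}\xi$, so that $E[\omega^*\tilde X]=\xi$. Apply (7.4) with a union bound over $\xi$ and $\mathcal N_s$. With high probability, every $\omega^*$ is feasible and satisfies $\|\mathbb E_F[\omega^*\tilde X]-\xi\|_{(s)}\le C\varepsilon$.

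The weights $\omega$ chosen for $\hat\xi$ are optimal, so

$$\|\mathbb E_F[\omega\tilde X]-\xi\|_{(s)}\le C\varepsilon+2\|\hat\xi-\xi\|_{(s)}.$$

The left side is also at most $C$, by the Cauchy–Schwarz inequality and (7.7) for $F$. Now

$$\mathcal B_F(\hat\xi)-\xi'\Delta=(\mathbb E_F[\omega\tilde X]-\xi)'\Delta+\mathbb E_F[\omega U\mathbf 1\{Q\ge t_1\}].$$

The first term is bounded using $\|\Delta\|_*\le C\varepsilon$ and $\varepsilon^2=\sqrt{B/n}$. Given $(X_i,Q_i)_{i\in F}$, the second is centered and sub-Gaussian with variance proxy $C/n$. It is therefore at most $C\sqrt{kL/n}$ in absolute value for all $\xi$, with high probability. ∎

Let $\hat m_j^0,\pi_j^0,T_{j,l}^0$ be the extrapolation statistics with $Y-X'\hat\beta$ replaced by $U+X'\Delta$. Let $j_0$ index the cell that contains $\tau_0$. Then

$$\hat m_j=\hat m_j^0\ \text{ for }j>j_0,\qquad\hat m_j=\hat m_j^0+\hat\Sigma_j\delta_0\ \text{ for }j<j_0.\tag{7.8}$$

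For $j=j_0$, the second formula holds with $\hat\Sigma_j$ replaced by a matrix between $0$ and $\hat\Sigma_j$ in the semidefinite order.

**Lemma 6.** *Let $b=c_bw(x)$ with $1\le x\le N$. Fix a unit vector $v$, an index $j$ and $y\ge1$. With probability at least $1-Ce^{-xy}$,*

$$|v'T^0_{j,1}|+|v'T^0_{j,2}|+\sup_{q\in J_j}|v'\{\pi_j^0(q)-\Sigma(q)\Delta\}|\le Cy\sqrt{\Psi(x)/n}.$$

*Proof.* A polynomial of degree less than $r$ with zero average on $r$ disjoint intervals has $r$ zeros, so it vanishes. The map from $r$ cell averages to a polynomial is therefore well defined and linear, and it reproduces such polynomials. By scaling, the supremum of the resulting polynomial on $J_j$ is at most $C$ times the largest absolute cell average.

On $I_{j-2}\cup\dots\cup I_{j+r}$, the function $q\mapsto v'\Sigma(q)\Delta$ is within $C\varepsilon b^\gamma\le C\sqrt{\Psi(x)/n}$ of a Taylor polynomial of degree less than $r$. The error is zero if $\gamma=\infty$. By (7.4), each of the $r+3$ quantities $v'\hat m_i^0$ is within $Cy\sqrt{x/(nb)}$ of the cell average of this function, with the stated probability. Here we used $x/(nb)=\Psi(x)/(c_bn)\le1$. Subtract the Taylor polynomial and apply the bound on the linear map. ∎

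*Proof of Lemma 2.* Once the error bound in (a) is proved, its second assertion follows for large $A$, because not stopping means $\hat S\ge A^2S_{\rm c}$.

**Case I.** Apply Lemma 6 with $x=kL$ and a large constant $y$. Take a union bound over $\mathcal N_{2k}$ and the at most $1/b\le p$ indices. For large $C_z$, with high probability,

$$\|T_{j,l}^0\|_{(2k)}\le z,\qquad\sup_{q\in J_j}\|\pi_j^0(q)-\Sigma(q)\Delta\|_{(2k)}\le z\qquad\text{for all }j,l.$$

Since $kL/(nb)=O(\varepsilon^2)$, (7.4) also gives $\kappa/2\le v'\hat\Sigma_jv\le2K^2$ for all cells in $[0,1]$ and all $2k$-sparse unit vectors $v$.

Suppose that $\rho>4z/\kappa$. By (7.8), $\|T_{j_0,1}\|_{(2k)}\ge\kappa\rho/2-z>z$, while $T_{j,1}=T_{j,1}^0$ for $j\ge j_0+2$. Hence $\hat\jmath\in\{j_0,j_0+1\}$. It follows that

$$\pi_{\hat\jmath}=\pi^0_{\hat\jmath},\qquad T_{\hat\jmath,2}=T^0_{\hat\jmath,2}+\hat\Sigma_{\hat\jmath-2}\delta_0,\qquad J_{\hat\jmath}\supset[\tau_0-b,\tau_0+b].$$

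The definition of $\hat\delta$ gives

$$\tfrac\kappa2\|\hat\delta-\delta_0\|_2\le\|\hat\Sigma_{\hat\jmath-2}(\hat\delta-\delta_0)\|_{(2k)}\le2z.$$

Also, $|\hat g-g|\le z\|\hat\delta\|_2$ on $J_{\hat\jmath}$. Since $b\ge c_b/N\ge1/n$, the grid has a point within $h$ of $\tau_0$. The pilot is thus $C\eta_1$-accurate.

Suppose instead that $\rho\le4z/\kappa$. Then $\|\hat m_j-\hat m^0_j\|_{(2k)}\le C\rho$ for every cell, so $\|T_{j,2}\|_{(2k)}\le Cz$ for every $j$. Comparing with $d=0$ in the definition of $\hat\delta$ gives $\|\hat\delta\|_2\le Cz$. So (a) holds, and the procedure stops when $A$ is large.

**Case II, Step 1.** Apply Lemma 5 with $\hat\xi=\xi=v\in\mathcal N_{2k}$. The objective at $d=\delta_0$ is at most $C\sqrt{S_{\rm c}/n}$, and so is its value at $\hat\delta$. Since $\hat\delta-\delta_0$ is $2k$-sparse, (a) follows.

**Step 2.** Suppose that the procedure does not stop. Then $1/n\le h\le2/n+4/A\le1$, and

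$$\frac{A(B+\sqrt B)}{4S}\le h\le\frac2n+\frac{8A(B+\sqrt B)}S.\tag{7.9}$$

Let $\xi_j$ be the average of $\Sigma(q)\hat v$ on the $j$th cell. The average of $g$ on that cell is $\|\hat\delta\|_2\,\xi_j'\Delta$. Apply (7.4) with a union bound over $\mathcal N_s$ and the cells. With high probability,

$$\min\{1,\|\hat\Sigma_j\hat v-\xi_j\|_{(s)}\}\le C\sqrt{N/(nh)}\qquad\text{for all }j.$$

By Lemma 5, the average of $\hat g-g$ on each cell is at most

$$C\rho\Big(\sqrt{\frac{S_{\rm c}}n}+\varepsilon\sqrt{\frac N{nh}}\Big)=C\rho^2\Big(\sqrt{\frac{S_{\rm c}}S}+\sqrt{\frac B{Sh}}\Big)$$

in absolute value. An interval between grid points is a union of cells, so (7.9) proves (b).

**Step 3.** On the event in (a), this step can be run only if

$$S_{\rm o}/S\le4A^{-2}\min\{1,\sqrt B\}.\tag{7.10}$$

It suffices to show that, under (7.10), it fails with conditional probability at most $C(\varepsilon^2+S_{\rm o}/S)$.

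For large $A$ and $n$, the balanced pilot is $\eta_0$-accurate. By (7.9), (7.10) and $S_{\rm o}/n\le\varepsilon^2$, we also have $C_0h\le(1+B)/S_{\rm o}$. Lemma 1 then gives

$$P\{\tau_0\notin\mathbb T'\}\le C(S_{\rm o}/S+\varepsilon^2).$$

Suppose that $\tau_0\in\mathbb T'$. Since $b=c_b\ell/S_{\rm o}$, at most $C(1+B)$ cells meet $\mathbb T'$. Apply Lemma 6 to each of them with $v=\hat v$, $x=\ell$ and $y=(S/S_{\rm o})^{1/4}$. The total failure probability is at most

$$C(1+B)e^{-\ell y}\le Ce^{-y}\le CS_{\rm o}/S.$$

The bound in Lemma 6 equals $C\rho(S_{\rm o}/S)^{1/4}$, which is below $\kappa\rho/8$ for large $A$.

For large $A$, part (a) gives $\rho/2<\|\hat\delta\|_2<3\rho/2$ and $\hat v'\Sigma(q)\delta_0\ge3\kappa\rho/4$ for all $q$. The variance of $\hat v'\hat\Sigma_{j_0-1}\delta_0$ is at most $C\rho^2/(nb)\le C\rho^2\varepsilon^2$. By Chebyshev's inequality, this variable is at least $\kappa\rho/2$ with probability at least $1-C\varepsilon^2$.

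On these events, (7.8) gives

$$\hat v'T_{j_0,1}\ge3\kappa\rho/8>\kappa\|\hat\delta\|_2/4.$$

For scanned indices $j\ge j_0+2$, it gives $\hat v'T_{j,1}\le\kappa\rho/8<\kappa\|\hat\delta\|_2/4$. Hence $\hat\jmath\in\{j_0,j_0+1\}$. As in Case I, $\pi_{\hat\jmath}=\pi_{\hat\jmath}^0$ and $J_{\hat\jmath}\supset[\tau_0-b,\tau_0+b]$. Finally, $|\hat g-g|\le C\rho^2(S_{\rm o}/S)^{1/4}$ on $J_{\hat\jmath}$, which proves (c). ∎

### 7.3 Proofs for Section 5

*Proof of Theorem 2.* Exclude the exceptional events of Lemma 2. Their total probability is at most $C/A^2+o(1)$, uniformly over $\mathcal P$. If the procedure stops, it covers $\tau_0$.

Otherwise $S_{\rm c}/S\le4/A^2$, and (7.10) holds if Step 3 is run. The final pilot is therefore $\eta_0$-accurate for large $A$ and $n$. The half-length $x=A(h+1/\hat S)$ is determined by the first half of the sample. It satisfies $x\ge C_0h$ and $x\ge A(1/S+1/n)/4$. By Lemma 1, the conditional probability of missing $\tau_0$ is at most $4C_0/A$. Choose $A$ so that the total failure probability is below $\alpha$ for large $n$.

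It remains to bound the length. If $S\ge4A^2S_{\rm c}$, Lemma 2(a) shows that the procedure does not stop. A scan pilot has $h\le1/n$, which gives length at most $C(1/S+1/n)$. For the balanced pilot, (7.9) gives length at most $C\{(1+B)/S+1/n\}$. This proves the first bound, and also the second when $B\le1$. If $B>1$ and $S\ge4A^2\max\{S_{\rm c},S_{\rm o}\}$, then Step 3 is run in Case II, so the final pilot is a scan pilot in both cases. ∎

*Proof of Theorem 3.* Let $\tau^\circ$ be the threshold under $P^\circ$. Use setting (B) of Section 7.1 with $\mu=\rho\mathbf 1\{q<\tau^\circ\}$, so that $P^*=P^\circ$. Put $h=c_1(1+B)/S$ and $w=w(1)$. Then $Sw\le c$, and $w\le h$ for small $c$.

For $\tau\in\mathbb T$ with $|\tau-\tau^\circ|\le h$, take $f=\rho(\chi_{\tau^\circ}-\chi_\tau)$. These laws belong to $\mathcal P(\rho)$. The bound (7.3) holds, and $n\int d^2\le2Sw\le2c$. By Lemma 3 and (7.2), the mixture over $u$ has $\chi^2$ divergence at most $\exp(16c+3p^{-\nu})-1\le1/100$ from $P^\circ$.

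The confidence set therefore contains $\tau$ with $P^\circ$-probability at least $1/2-1/20$. Integrate over these values of $\tau$, which form a set of length at least $h$. ∎

*Proof of Theorem 4.* We first show that, for some $\eta_n\to0$ and with probability tending to one, both final pilots are $\eta_n$-accurate and satisfy

$$hS\le\eta_n,\qquad J\supset[\tau_0-1/(\eta_nS),\ \tau_0+1/(\eta_nS)].\tag{7.11}$$

In Case I this follows from Lemma 2, since $hS\le\rho^2\to0$ and $bS=c_bkL\,S/S_{\rm c}\to\infty$.

In Case II, pass to a subsequence on which $B$ is bounded away from zero or tends to zero.

- If $B$ is bounded away from zero, then $S/S_{\rm o}\to\infty$. Step 3 is run and succeeds with probability tending to one, and $bS=c_b\ell S/S_{\rm o}\to\infty$.
- If $B\to0$, the balanced pilot has the required properties by Lemma 2(b) and (7.9). If Step 3 is run, its pilot has them by Lemma 2(c) and (7.10).

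The intersection of the two grids also satisfies (7.11), because both meshes are powers of two.

Let $M^\circ(t)=n^{-1}\sum_iW_i\mathbf 1\{Q_i<t\}$ be the criterion with known slopes. On each half, condition on its pilot and apply (7.6), together with (7.5) for $V=\hat W-W$ and $x=1/S$. Uniformly over common grid points $t$,

$$n\big|(\bar M-M^\circ)(t)-(\bar M-M^\circ)(t^\circ)\big|\le o_P(1)\,(1+S|t-\tau_0|).\tag{7.12}$$

Put $Z_n(u)=n\{M^\circ(\tau_0+u/S)-M^\circ(\tau_0)\}$. Its mean converges to $-D_0|u|/2$, uniformly on compact sets. Since $W=(X'\delta_0)U\pm\frac12(X'\delta_0)^2$ and $\rho\to0$, its covariance function converges to that of $\sqrt{V_0}\,\mathbb W$.

For $|u|\le R$, the summands are $W$ times differences of indicators of half-lines, so their classes have a uniformly bounded VC index. The fourth moments of their envelopes sum to at most $Cn\rho^4R/S=C\rho^2R\to0$. The increments have variance at most $C|u-u'|$. These are the entropy, Lindeberg and continuity conditions of the central limit theorem for changing classes (van der Vaart, 1998, Theorem 19.28). Hence, uniformly on compact sets,

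$$Z_n\rightsquigarrow\sqrt{V_0}\,\mathbb W(u)-D_0|u|/2.$$

For tightness, note that $EZ_n(u)\le-\kappa|u|/2$. By (7.5) with $V=W$ and $x=R/S$, with probability at least $1-C/R$ we have $Z_n(u)\le-\kappa|u|/4$ for all $|u|\ge R$. Also, $Z_n(S(t^\circ-\tau_0))=o_P(1)$. Together with (7.12), this shows that $S(\bar\tau-\tau_0)=O_P(1)$.

By (7.11), the rescaled grid becomes dense in every compact set. The limit process is continuous and has a unique maximizer. The argmax theorem (Kim and Pollard, 1990, Theorem 2.7) and (7.12) give convergence of the maximizer. The continuous mapping theorem and tightness give convergence of the maximum. Rescaling $u$ by $V_0/D_0^2$ yields the stated limits. ∎

## References

Athey, S., G. Imbens and S. Wager (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *JRSS B* 80, 597–623.

Bickel, P., Y. Ritov and A. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37, 1705–1732.

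Cai, T. and Z. Guo (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45, 615–646.

Callot, L., M. Caner, A. Kock and J. Riquelme (2017). Sharp threshold detection based on sup-norm error rates in high-dimensional models. *J. Bus. Econom. Statist.* 35, 250–264.

Chan, K. S. (1993). Consistency and limiting distribution of the least squares estimator of a threshold autoregressive model. *Ann. Statist.* 21, 520–533.

Cho, H., T. Kley and H. Li (2024). Detection and inference of changes in high-dimensional linear regression with non-sparse structures. arXiv:2402.06915.

Cho, H. and H. Li (2025). Covariance scanning for adaptively optimal change point detection in high-dimensional linear models. arXiv:2507.02552.

Gao, F. and T. Wang (2022). Sparse change detection in high-dimensional linear regression. arXiv:2208.06326.

Hansen, B. (2000). Sample splitting and threshold estimation. *Econometrica* 68, 575–603.

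Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58, 13–30.

Javanmard, A. and A. Montanari (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *JMLR* 15, 2869–2909.

Kaul, A., V. Jandhyala and S. Fotopoulos (2019). An efficient two step algorithm for high dimensional change point regression models without grid search. *JMLR* 20.

Kim, J. and D. Pollard (1990). Cube root asymptotics. *Ann. Statist.* 18, 191–219.

Lee, S., Y. Liao, M. H. Seo and Y. Shin (2018). Oracle estimation of a change point in high-dimensional quantile regression. *JASA* 113, 1184–1194.

Lee, S., M. H. Seo and Y. Shin (2016). The lasso for high dimensional regression with a possible change point. *JRSS B* 78, 193–210.

Li, J. and H. Yan (2024). Inference for high-dimensional regression with a possible threshold. arXiv:2404.08105, revised version.

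Loader, C. (1996). Change point estimation using nonparametric regression. *Ann. Statist.* 24, 1667–1678.

Ren, Z., T. Sun, C.-H. Zhang and H. Zhou (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* 43, 991–1026.

Rinaldo, A., D. Wang, Q. Wen, R. Willett and Y. Yu (2021). Localizing changes in high-dimensional regression models. *AISTATS*; arXiv:2010.10410.

Spokoiny, V. (1998). Estimation of a function with discontinuities via local polynomial fit with an adaptive window choice. *Ann. Statist.* 26, 1356–1378.

van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge University Press.

Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electron. J. Statist.* 6, 38–90.

Xie, J. and D. Huang (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.

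Xu, H., D. Wang, Z. Zhao and Y. Yu (2024). Change-point inference in high-dimensional regression models under temporal dependence. *Ann. Statist.* 52; arXiv:2207.12453.

Yan, H. (2023). Uniform inference in high-dimensional threshold regression models. Working paper, North Carolina State University.
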